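# Kernel-Based Reinforcement Learning with Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based reinforcement learning owes its stability to non-negative weights. We ask how much data is needed before the negative weights of local polynomial regression become harmless. We consider polynomial fits on a grid of mesh $b$, with $m$ observations per action, about $l$ of them in each cell, and a regular transition density. Value iteration with discount factor $\alpha$ converges to a unique solution with high probability if $1-\alpha\ge C(b^2+(\log m)/l)$. It can diverge from every initialization if $1-\alpha\le c(b^2+1/l)$. When the second term dominates, we find two exact thresholds. Below $l(1-\alpha)=\kappa_M$ the approximate Bellman equation may have no solution, and above this value it has one. The initialization is forgotten, up to a vanishing relative error, above $2\kappa_M$ but not in general below. The constant $\kappa_M$ is the maximization bias of $M$ Poisson sums. It is zero for one action and of order $\log M$ for $M\ge2$ actions.

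**Keywords:** Reinforcement Learning, Local Polynomial Regression, Fitted Value Iteration, Maximization Bias, Stability

## 1. Introduction

Value iteration may diverge when it is combined with least-squares regression [2, 15]. Ormoneit and Sen [10] avoid this by estimating conditional expectations with local averages. Their weights are non-negative and sum to one, so their random Bellman operator is a contraction for every data set. They observe that local regression has less boundary bias, but add that it has to be constrained to keep its equivalent weights positive. Elsewhere in their paper they analyze the upward bias caused by maximizing over noisy estimates.

We ask a question that connects these two remarks. *If the constraint is dropped, how many observations does each neighborhood need for the algorithm to remain stable?* For small neighborhoods the answer is a constant multiple of the horizon $1/(1-\alpha)$, and we determine the constant. An unbiased estimate of a small probability is occasionally negative, and the maximum over actions selects such estimates systematically. The maximization bias then acts as an increase in the discount factor. With a single action the effect disappears.

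The standard convergence guarantee is Gordon's theorem for averagers [5]. Lizotte [8] enlarges this class by constraining least squares to be non-expansive, whereas our regression operator remains expansive for all large samples. Munos and Szepesvári [9] and Hu, Kallus, and Uehara [6] bound the error of fitted value iteration over function classes that are bounded by construction. Such bounds do not decide whether the unconstrained iteration converges. Perdomo et al. [11] characterize the stability of linear policy evaluation, where there is no maximum, and van der Laan and Kallus [16] obtain convergence by softening the maximum and reweighting the data.

On the negative side, the examples of divergence in [15] and of missing fixed points in [4] persist with exact expectations. The failure behind our thresholds is caused by sampling alone. Thrun and Schwartz [13] showed, in a model with independent additive errors, that overestimation can spoil learning when $\alpha$ is close to one. Our use of variance bounds to improve the dependence on the horizon is in the spirit of [1]. We know of no earlier matching sample-size conditions for the stability of least-squares value iteration with a maximum over actions.

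Sections 2 and 3 define the model and the algorithm. Section 4 gives a sufficient condition for convergence, and Section 5 shows that it is necessary up to a logarithm. Section 6 contains the exact thresholds, and Section 7 concludes. Assumptions and proofs are in the Appendix.

## 2. Markov Decision Processes

We consider a Markov Decision Process (MDP) with states in $[0,1]^d$, actions $a\in\{1,\dots,M\}$, transition density $p(y|x,a)$, reward $r(y,x,a)$, and discount factor $0<\alpha<1$. For a bounded measurable function $J$, let

$$P_aJ(x)=\int J(y)p(y|x,a)\,dy,\qquad \Gamma_aJ(x)=\int[r(y,x,a)+\alpha J(y)]\,p(y|x,a)\,dy .$$

The value function $J^*$ is the fixed point of $\Lambda J=\max_a\Gamma_aJ$, and $Q_a^*=\Gamma_aJ^*$.

As in [10], the data for each action are $m$ independent transitions $(x_s^a,y_s^a)$ with uniformly distributed starting points. We require the transition density to be bounded and to be Lipschitz in $x$ with respect to the Hellinger distance. This holds, for example, if the next state is a Lipschitz function of the current state plus Gaussian noise, conditioned to lie in the cube. No ergodicity is required. The assumptions of Appendix A.1 are in force throughout. In asymptotic statements, the MDP and $\alpha$ may depend on $m$.

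## 3. Local Polynomial Bellman Operators

Divide the state space into $N=b^{-d}$ cubic cells of side $b$, and let $l=mb^d$. In each cell and for each action, we fit a polynomial of degree at most $q\ge1$ by ordinary least squares.

To write down the equivalent weights, let $\varphi$ be a vector of polynomials forming an orthonormal basis of this space on $[0,1]^d$. Let $u$ and $z_s$ be the positions of $x$ and $x_s^a$ in their cells, rescaled to $[0,1]^d$. If $x_s^a$ lies in the cell $B$ of $x$, its weight is

$$k(x_s^a,x)=\varphi(u)^\top\Big(\sum_{x_{s'}^a\in B}\varphi(z_{s'})\varphi(z_{s'})^\top\Big)^{-1}\varphi(z_s),$$

and otherwise its weight is zero. All these matrices are invertible with high probability. Inserting the weights into the operator of [10] gives

$$\hat\Gamma_aJ(x)=\sum_sk(x_s^a,x)\,[r(y_s^a,x_s^a,a)+\alpha J(y_s^a)],\qquad \hat\Lambda J=\max_a\hat\Gamma_aJ. \tag{1}$$

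We also write $\hat P_aJ(x)=\sum_sk(x_s^a,x)J(y_s^a)$. Value iteration is the recursion $J_{t+1}=\hat\Lambda J_t$. It uses the same data at every step, with no truncation or regularization.

The weights sum to one, and $l\,k(x_s^a,x)$ is asymptotically equal to $k^*(u,z_s)$, where

$$k^*(u,z)=\varphi(u)^\top\varphi(z).$$

This kernel takes negative values, since $\int k^*(0,z)\,dz=1$ while $\int k^*(0,z)\,z\,dz=0$. For $d=q=1$ we have $k^*(u,z)=1+3(2u-1)(2z-1)$, and the supremum-norm operator norm of $\hat P_a$ tends to $5/3$. The usual contraction argument then covers only $\alpha<3/5$.

## 4. Convergence of Value Iteration

Although one step can enlarge an error by a fixed factor, such enlargements do not compound. The long-run growth is governed by

$$\delta=b^2+\frac{\log m}{l}.$$

THEOREM 1 *There is a constant $C_*$ such that, for large $m$, with probability at least $1-1/m$,*

$$\|\hat\Lambda^tJ-\hat\Lambda^tJ'\|_\infty\le C_*\,\alpha^t(1+C_*\delta)^t\,\|J-J'\|_\infty \tag{2}$$

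*for all $\alpha$, $t$, $J$, and $J'$. On this event, if $1-\alpha\ge2C_*\delta$, value iteration converges from every initialization to a unique fixed point $\hat J$, and*

$$\|\hat J-J^*\|_\infty\le\frac{2C_*}{1-\alpha}\max_a\|\hat\Gamma_aJ^*-Q_a^*\|_\infty. \tag{3}$$

The error of a single regression is of order $\sqrt\delta$, so one might expect $\sqrt\delta$ in (2). Two facts account for the improvement. First, for $0\le f\le1$ the variance of $\hat P_af$ is controlled by its mean, so that on average $\hat P_af$ falls below zero only by $O(\delta)$. Second, the transition noise scatters this overshoot, and the next step averages it.

The right side of (3) is an ordinary regression error. Suppose that $\alpha$ and the MDP are fixed and that each $Q_a^*$ has Hölder smoothness $\beta\le q+1$. Then this error is $O_P(b^\beta+\sqrt{(\log m)/l})$. With $b\asymp((\log m)/m)^{1/(2\beta+d)}$, the unconstrained algorithm therefore converges and attains the optimal uniform regression rate $((\log m)/m)^{\beta/(2\beta+d)}$ of [12].

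## 5. Divergence and Bandwidth Selection

Both terms of $\delta$ are needed. We say that value iteration *explodes* if $\|\hat\Lambda^tJ\|_\infty$ grows exponentially in $t$ for every $J$. In that case the equation $J=\hat\Lambda J$ has no solution.

THEOREM 2 *Let $M\ge2$ and $b\to0$. There is a constant $c>0$ such that, whenever $1-\alpha\le c(b^2+1/l)$, there are MDPs for which value iteration explodes with probability tending to one.*

Stability thus has its own bias-variance tradeoff. By Theorem 1, the choice $b\asymp((\log m)/m)^{1/(d+2)}$ supports horizons of order $(m/\log m)^{2/(d+2)}$. By Theorem 2, no shrinking bandwidth allowed by our assumptions supports horizons beyond a constant multiple of $m^{2/(d+2)}$ for all MDPs.

## 6. Maximization Bias and Exact Thresholds

Consider a machine that earns one unit per period until it fails, and suppose that action $a$ has failure probability $\lambda_a/l$. The failures observed in a cell are approximately a Poisson process $\mathcal N_a$ of intensity $\lambda_a$ on $[0,1]^d$. The estimated failure probability at position $u$ is approximately $Z_a(u)/l$, where

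$$Z_a(u)=\sum_{z\in\mathcal N_a}k^*(u,z).$$

Each estimate is unbiased, but the algorithm uses the smallest one. For independent processes $\mathcal N_1,\dots,\mathcal N_n$, define

$$\Psi(\lambda)=-\int E\Big[\min_{a\le n}Z_a(u)\Big]du,\qquad \kappa_n=\sup_{\lambda\in[0,\infty)^n}\Psi(\lambda). \tag{4}$$

For a non-negative kernel, $\kappa_n$ would be zero.

LEMMA 1 *We have $\kappa_1=0$, and $c\log M\le\kappa_M\le C\log M$ for $M\ge2$, where $c,C>0$ depend only on $d$ and $q$.*

In the worst case the algorithm behaves as if the machine survived with probability $1+\kappa_M/l$. The next theorem makes this precise and shows that no other MDP is worse.

THEOREM 3 *Let $lb^2\to0$ and $l(1-\alpha)\to\kappa\in[0,\infty)$. The following hold with probability tending to one.*

*(i) If $\kappa<\kappa_M$, value iteration explodes for a suitable sequence of MDPs.*

*(ii) If $\kappa>\kappa_M$, then for any given sequence of MDPs the equation $J=\hat\Lambda J$ has a solution, and every sequence of iterates is bounded. If in addition $M=1$, the solution is unique and all iterates converge to it.*

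In the example for (i), the regression model is exactly correct on every cell that the process can enter, and the data cover the state space uniformly.

Boundedness does not make the result independent of the initialization. That takes twice as many observations. For two sequences of iterates, let $V=1+\limsup_t\|J_t\|_\infty+\limsup_t\|J_t'\|_\infty$.

THEOREM 4 *Under the conditions of Theorem 3, the following hold with probability tending to one.*

*(i) If $\kappa_M<\kappa<2\kappa_M$, there are MDPs and two initializations such that $V$ is bounded by a constant independent of $m$, and $\|J_t-J_t'\|_\infty\ge1/4$ for all $t$.*

*(ii) If $\kappa>2\kappa_M$, then for any given sequence of MDPs and any fixed $\varepsilon_0>0$, all pairs of initializations satisfy $\limsup_t\|J_t-J_t'\|_\infty\le\varepsilon_0V$.*

To see where the factor two comes from, take two regions and a penalty for switching between them. In both regions the selected estimate of the switching probability is negative on average. A small difference between their values is therefore multiplied by about $\alpha(1+2\kappa_M/l)$ at each step. Once the difference exceeds the penalty, the poorer region prefers to switch and stops contributing to the growth.

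## 7. Conclusions

When the transition density is regular, the weights of kernel-based reinforcement learning need not be positive. Up to a logarithm, unconstrained local polynomial fits are stable for all such MDPs exactly when squared bias plus variance is small compared with $1-\alpha$. For small cells, the obstruction is the maximization bias, and it produces thresholds at $\kappa_M$ and $2\kappa_M$.

Our proofs use fits on a grid and uniformly distributed starting points, and they do not cover moving windows. When $l(1-\alpha)$ lies between $2\kappa_M$ and a multiple of $\log m$, we have not shown that the fixed point is exactly unique.

## Appendix

### A.1. Assumptions

The integers $d,q,M\ge1$ and the numbers $\gamma\in(0,1)$ and $K\ge32$ are fixed.

1. *The reward satisfies $|r|\le1$ and is $K$-Lipschitz in $(y,x)$.*
2. *We have $p\le K$ and $\int(\sqrt{p(y|x,a)}-\sqrt{p(y|x',a)})^2dy\le K^2\|x-x'\|^2$.*
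3. *The density $p(y|x,a)$ is $K$-Lipschitz in $y$. (Theorem 1 does not use this.)*
4. *All $Mm$ transitions are independent, $x_s^a$ is uniform, and $y_s^a$ has conditional density $p(\cdot|x_s^a,a)$. Moreover, $1/b$ is an integer and $l\ge m^\gamma$.*

### A.2. Proofs of Theorems and Lemmata

Constants $C,c>0$ depend only on quantities that are held fixed as $m\to\infty$, and $m$ is taken large. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|f\|_L=\|f\|_\infty+\mathrm{Lip}(f)$. The *envelope* $[f]$ equals $\sup_B|f|$ on each cell $B$.

Let $\mathrm{clip}_I$ denote the projection onto a closed interval $I$, possibly unbounded. We call a function *simple* if on each cell it has the form

$$\mathrm{clip}_I\Big(\max_{a\le M}g_a-\max_{a\le M}g_a'\Big),$$

where $I$ and the polynomials $g_a,g_a'$ of degree at most $q$ may depend on the cell. This class is closed under clipping and under cellwise affine transformations of the values. It contains $\hat\Lambda J$ and $\hat\Lambda J-\hat\Lambda J'$.

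Split each cell into $\lceil\log m\rceil^d$ equal subcubes. By Chernoff's bound, with probability at least $1-m^{-2}$ every subcube contains its expected number of starting points for every action, up to a factor $1\pm1/\log m$. Then each cell contains at most $2l$ starting points per action, and the Gram matrices divided by $l$ converge uniformly to the identity. Hence, uniformly for $x$ and $x_s^a$ in a common cell,

$$l\,k(x_s^a,x)=k^*(u,z_s)+o(1). \tag{A.1}$$

In particular $|k|\le C/l$ and $\|\hat P_af\|_\infty\le C\|f\|_\infty$. Except in Lemma 3, we condition on such starting points. Data from different cells are then independent.

Assumption 2 shows that $\|P_af\|_L\le C\|f\|_\infty$. If $0\le f\le1$, the triangle inequality in $L^2(f\,dy)$ shows that $\sqrt{P_af}$ is $K$-Lipschitz. Thus, on a cell $B$,

$$0\le P_af-\mu_B\le C(b\sqrt{\mu_B}+b^2),\qquad \mu_B=\inf_BP_af. \tag{A.2}$$

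LEMMA 2 *With probability at least $1-Cm^{-2}$, for every simple $f$ with $0\le f\le1$ there is a cellwise constant function $w$ such that $0\le w\le C$, $\|w\|_1\le C\delta$, and*

$$|\hat P_af-P_af|\le\sqrt{w\,P_af}+w\quad\text{for all }a. \tag{A.3}$$

**Proof:** We first construct brackets. On a cell, $f$ is a fixed combination, by maxima and minima, of $M^2+2$ functions $\mathrm{clip}_{[0,1]}(g)$ with $g$ a polynomial. Let $\varepsilon=m^{-q}$ and use the supremum norm on the cell. If $\|g\|\le1/\varepsilon$, an $\varepsilon$-net of that ball gives brackets of width $2\varepsilon$. Otherwise choose $g_0$ within $\varepsilon$ of $g/\|g\|$ from a net of the unit sphere. Then

$$1\{g_0\ge2\varepsilon\}\le\mathrm{clip}_{[0,1]}(g)\le1\{g_0>-2\varepsilon\}.$$

By [3], a polynomial of degree at most $q$ satisfies $\sup_B|g_0|\le(4d|B|/|U|)^q\sup_U|g_0|$ for measurable $U\subset B$. So the two indicators differ on at most a fraction $C/m$ of the cell. There are at most $m^C$ brackets per cell. Combining the cells gives at most $m^{CN}$ pairs $0\le f^-\le f^+\le1$, with $\|f^+-f^-\|_1\le C/m$, that bracket all the functions $f$.

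Fix a bracket and an action, and define $\mu_B$ from $f^-$. At a point of $B$, the variable $\hat P_af^--\mu_B$ has mean $O(b\sqrt{\mu_B}+b^2)$ and variance $O((\mu_B+b^2)/l)$ by (A.2), and its random summands are $O(1/l)$. It is a polynomial on $B$, so its supremum is controlled by its values at a fixed number of interpolation points. Bernstein's inequality gives

$$\sup_B|\hat P_af^--\mu_B|\le C\Big(\sqrt{\mu_B(b^2+\xi_B/l)}+b^2+\xi_B/l\Big),$$

where the $\xi_B\ge0$ are independent and $P(\xi_B>t)\le C\exp(-t)$. Hence $\sum_B\xi_B\le C'N\log m$, except with probability $C^Nm^{-C'N/2}$. This proves (A.3) for $f^-$, with $w=C(b^2+\xi_B/l)$.

The sum $\sum_s(f^+-f^-)(y_s^a)$ has bounded mean, so it is at most $C'N\log m$, except with probability $Cm^{-C'N}$. Every $f$ in the bracket then satisfies $\|[\hat P_a(f-f^-)]\|_1\le C(\log m)/l$ and $0\le P_a(f-f^-)\le C/m$. We add these errors to $w$ and sum over the actions. A union bound applies if $C'$ is large. Finally, $w$ may be truncated at a constant because the left side of (A.3) is bounded. ■

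We record two consequences. For $f$ as in Lemma 2 and $0<\zeta\le1$,

$$-2w\le\hat P_af\le(1+\zeta)P_af+2w/\zeta. \tag{A.4}$$

For every simple $f$, an affine rescaling gives

$$\|[\hat P_af-P_af]\|_2\le C\sqrt\delta\,\|f\|_\infty. \tag{A.5}$$

Next, let $\Pi(B,B')$ be the number of observed transitions from $B$ to $B'$, over all actions, divided by $l$. This matrix acts on cellwise constant functions, and $[\hat P_af]\le C\,\Pi[f]$. Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ is the unconditional expectation of $\Pi$. Let $j=\lceil2/\gamma\rceil$.

LEMMA 3 *With probability at least $1-Cm^{-2}$, every cellwise constant $f$ satisfies*

$$\|\Pi_0f\|_\infty\le C\|f\|_1,\qquad\|\Pi_1f\|_2\le C\sqrt{(\log m)/l}\,\|f\|_2,\qquad\|\Pi^jf\|_\infty\le C\|f\|_2 .$$

**Proof:** The entries of $\Pi_0$ are at most $MK/N$, which gives the first bound.

For the second we use the matrix Bernstein inequality [14, Theorem 1.6]. If independent centered $N\times N$ matrices satisfy $\|X_i\|\le R$, and both $\|\sum EX_iX_i^\top\|$ and $\|\sum EX_i^\top X_i\|$ are at most $v$, then $P(\|\sum X_i\|\ge t)\le2N\exp(-t^2/(2v+2Rt/3))$. Here we may take $R=2/l$ and $v=MK/l$.

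For the third, write $\Pi^j=\Pi_1^j+\sum_{i<j}\Pi^i\Pi_0\Pi_1^{j-1-i}$. The row sums of $\Pi$ are at most $2M$, so each term of the sum is bounded from $L^2$ to $L^\infty$. Moreover, $\|\Pi_1^jf\|_\infty\le\sqrt N\,m^{-\gamma j/3}\|f\|_2\le\|f\|_2$. ■

Since $\hat\Lambda J-\hat\Lambda J'$ lies between $\alpha\min_a\hat P_a(J-J')$ and $\alpha\max_a\hat P_a(J-J')$, Lemma 3 implies

$$\|\hat\Lambda^jJ-\hat\Lambda^jJ'\|_\infty\le C\alpha^j\|[J-J']\|_2. \tag{A.6}$$

**Proof of Theorem 1:** Let $D_t=\alpha^{-t}(\hat\Lambda^tJ-\hat\Lambda^tJ')$. This function is simple for $t\ge1$, and $|D_{t+1}|\le\max_a|\hat P_aD_t|$. We define increasing levels $T_t$ and control the excess $e_t=[(|D_t|-T_t)_+]$. Start with $T_1=\|D_1\|_\infty$, which we may assume to be positive, so that $e_1=0$.

Let $F=\mathrm{clip}_{[-T_t,T_t]}(D_t)$. Applying (A.4) to $(T_t\pm F)/(2T_t)$ gives $|\hat P_aF|\le T_t(1+4w)$, where $\|w\|_1\le C\delta$ and $\|w\|_2\le C\sqrt\delta$. By Lemma 3,

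$$|\hat P_a(D_t-F)|\le C_1\|e_t\|_1+C|\Pi_1e_t|.$$

Put $T_{t+1}=T_t+C_1\|e_t\|_1$. Then $e_{t+1}\le4T_tw+C|\Pi_1e_t|$, and therefore

$$\|e_{t+1}\|_2\le C_2\sqrt\delta\,(T_t+\|e_t\|_2),\qquad\|e_{t+1}\|_1\le C_2(\delta T_t+\sqrt\delta\,\|e_t\|_2).$$

Suppose that $C_2\sqrt\delta\le1/2$. By induction $\|e_t\|_2\le2C_2\sqrt\delta\,T_t$. It follows that $\|e_t\|_1\le C\delta T_t$ and $T_{t+1}\le(1+C\delta)T_t$. Also $\|[D_t]\|_2\le2T_t$, so (A.6) gives $\|D_{t+j}\|_\infty\le CT_t$. This proves (2) for $t>j$. If $t\le j$ or $C_2\sqrt\delta>1/2$, then (2) follows from $\|\hat P_af\|_\infty\le C\|f\|_\infty$ after enlarging $C_*$.

If $1-\alpha\ge2C_*\delta$, then $\alpha(1+C_*\delta)\le(1+\alpha)/2$. So a power of $\hat\Lambda$ is a contraction, which gives existence, uniqueness, and convergence. Summing (2) over $t$ with $J=\hat\Lambda J^*$ and $J'=J^*$ gives (3). ■

**Proof of Lemma 1:** Since $EZ_1(u)=\lambda_1$, we have $\kappa_1=0$. Let $C_0=1+\sup|k^*|$ and $\tau=1/(8C_0^2)$. The inequality $\exp(-v)\le1-v+v^2$ for $|v|\le1$ gives

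$$E\exp(-\tau Z_a(u))=\exp\Big(\lambda_a\int(\exp(-\tau k^*(u,z))-1)\,dz\Big)\le\exp(-\tau\lambda_a/2). \tag{A.7}$$

By Jensen's inequality, $\kappa_M\le(\log M)/\tau$.

For the lower bound, choose non-empty open sets $U,U'$ with $k^*\le-c$ on $U\times U'$. Take $\lambda_1=0$, so that $\min_aZ_a\le0$, and take $\lambda_a=\frac12\log M$ for $a\ge2$. Consider the event that $\mathcal N_a$ has no point outside $U'$ and at least $\lambda_a|U'|/2$ points inside. On this event $Z_a\le-c\log M$ on $U$. Its probability is positive for all $M\ge2$ and at least $M^{-1/2}/2$ for large $M$. Hence it occurs for some $a\ge2$ with probability bounded away from zero. ■

Below we interpret a Poisson sum of infinite intensity as $+\infty$.

LEMMA 4 *For each $m$, choose a cell and an action. Attach to the corresponding starting points independent Bernoulli variables $\beta_s$ whose means satisfy $|l\pi_s-\lambda^{(m)}|\le o(1)(1+\lambda^{(m)})$ uniformly in $s$. Let $Z^{(m)}(u)=l\sum_sk(x_s^a,x)\beta_s$. Then, for large $m$,*

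$$E\exp(-\tau Z^{(m)}(u))\le\exp(1-\tau\lambda^{(m)}/2).$$

*If $\lambda^{(m)}\to\lambda_a\in[0,\infty]$, then $Z^{(m)}(u)$ converges in distribution to $Z_a(u)$.*

**Proof:** The at most $2l$ numbers $h_s=l\,k(x_s^a,x)$ sum to $l$ and are bounded by $C_0$. The logarithm of the expectation is therefore at most

$$\sum_s\pi_s(-\tau h_s+\tau^2h_s^2)\le-\tfrac34\tau\lambda^{(m)}+o(1)(1+\lambda^{(m)}).$$

This proves the bound and settles the case $\lambda_a=\infty$. For finite $\lambda_a$, (A.1) and the equidistribution of the $z_s$ show that the characteristic function $\prod_s(1+\pi_s(\exp(ith_s)-1))$ converges to that of $Z_a(u)$. ■

**Proof of Theorem 2:** We use a family of examples that also serves for Theorems 3(i) and 4(i).

*(a) The examples.* Write $x^{(1)}$ for the first coordinate of $x$, and let

$$f_1(y)=32(\tfrac14-y^{(1)})_+,\qquad f_2(y)=32(y^{(1)}-\tfrac34)_+,\qquad\chi(x)=\mathrm{clip}_{[0,1]}(2-3x^{(1)}).$$

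Region $i$ is the union of the cells that meet the support of the density $f_i$. For small $b$, we have $\chi=1$ on region 1 and $\chi=0$ on region 2. Given $1$-Lipschitz functions $\vartheta_{i,a}$ with values in $[0,1]$, put

$$p(y|x,a)=\cos^2\vartheta_a(x)\,f_1(y)+\sin^2\vartheta_a(x)\,f_2(y),\qquad\vartheta_a=\chi\vartheta_{1,a}+(1-\chi)(\tfrac\pi2-\vartheta_{2,a}).$$

Assumptions 2 and 3 hold. In region $i$, the probability of switching to the other region is $\sin^2\vartheta_{i,a}$. Let $\hat\pi_a$ be the local polynomial fit of the switching indicators on the two regions, and zero elsewhere. Define the positively homogeneous functions

$$\Phi_i(h)=\int\max_a(-h\hat\pi_a)\,f_i .$$

We use two kinds of switching probabilities, each with a scale $\sigma\ge1/l$.

- **Type A.** Here $\sigma=1/l$, and the probabilities are $\lambda_a/l$ for a fixed $\lambda$ with $\Psi(\lambda)>0$.
- **Type B.** Here $\sigma=b^2\ge1/l$. The probability is zero for $a=1$ and $\sin^2(b\psi(u))$ for $a\ge2$. The function $\psi\ge0$ is a fixed $1$-Lipschitz bump that vanishes on the boundary of the unit cube. It is chosen so that $g(u)=\int k^*(u,z)\psi(z)^2dz$ is negative somewhere.

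In either case, $[\hat\pi_a]$ is at most $C/l$ times the number of switches in the cell, so its fourth moment is $O(\sigma^4)$. The cells are independent and $N\to\infty$. By Chebyshev's inequality, with probability tending to one,

$$\|[\hat\pi_a]\|_2\le C\sigma,\qquad\Phi_i(\pm1)=E\Phi_i(\pm1)+o(\sigma).$$

For a region of type A, Lemma 4, the moment bound, and the continuity of $f_i$ give $E\Phi_i(1)=(\Psi(\lambda)+o(1))\sigma$. Also $E\Phi_i(-1)\ge\sigma\max_a\lambda_a$.

For type B we have $\hat\pi_1=0$ and $E\hat\pi_2=(g(u)+o(1))\sigma$. Jensen's inequality gives $E\Phi_i(1)\ge(\int(-g)_++o(1))\sigma$ and $E\Phi_i(-1)\ge(\int\psi^2+o(1))\sigma$. For both types, therefore, $c\sigma\le\Phi_i(\pm1)\le C\sigma$.

*(b) Reduction to two numbers.* For simple $J$, let $v_i=\int Jf_i$ and $v=v_1-v_2$. Let $R=J-v_i$ on region $i$ and $R=0$ elsewhere, and put $\varrho=\|[R]\|_2$. Then $R$ is simple and $P_aR=0$. We claim that

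$$\|[\hat P_aR]\|_2\le C\delta^{1/4}\varrho. \tag{A.8}$$

Normalize so that $\varrho=1$. Let $R_1$ be $R$ clipped at $\pm\delta^{-1/4}$, and let $R_2=R-R_1$. Then $\|[R_2]\|_1\le\delta^{1/4}$ and $\|[R_2]\|_2\le1$. In the identity

$$\hat P_aR=(\hat P_a-P_a)R_1-P_aR_2+\hat P_aR_2,$$

we bound the three terms by (A.5), by $p\le K$, and by Lemma 3. This proves (A.8).

Suppose that the reward in region $i$ is $r_i$, minus a penalty $h$ for switching. Put $h_1=h+\alpha v$ and $h_2=h-\alpha v$. On region $i$,

$$\hat\Gamma_aJ=r_i+\alpha v_i-h_i\hat\pi_a+\alpha\hat P_aR.$$

Marking the quantities that belong to $\hat\Lambda J$ with a prime, we obtain, with $\theta=C\delta^{1/4}\to0$,

$$|v_i'-r_i-\alpha v_i-\Phi_i(h_i)|\le\tfrac12\theta\varrho,\qquad\varrho'\le C\sigma(h+|v|)+\theta\varrho. \tag{A.9}$$

*(c) Explosion.* Take the reward $\chi(x)$, so that $r_1=1$ and $r_2=h=0$, and make region 2 absorbing. Let region 1 be of type A if $b^2<1/l$ and of type B otherwise. If the constant in the theorem is small enough, then

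$$\Phi_1(1)\ge1-\alpha+c\sigma. \tag{A.10}$$

Together with $\Phi_1(-1)\ge c\sigma$ and (A.9), this gives $v'\ge1+v+c\sigma|v|-\theta\varrho$ for either sign of $v$. Hence $W=v-2\theta\varrho$ satisfies

$$W'\ge1+W+(c-2C\theta)\sigma|v|\ge1+W+\tfrac12c\sigma W_+ .$$

All iterates after the initial one are simple. So $W$, and with it $\|J_t\|_\infty$, grows exponentially from every initialization. ■

**Proof of Theorem 3:** For (i), use part (c) above with type A and $\Psi(\lambda)>\kappa$. Then (A.10) holds, and value iteration explodes.

Part (ii) needs three lemmata. We now have $lb^2\to0$, so that $b\le m^{-\gamma/2}$, $N\ge m^{\gamma/2}$, and $\delta\le2(\log m)/l$. Let $\eta=(\log m)^{-2}$, so that $\eta\delta=o(1/l)$. Fix $\varepsilon\in(0,1)$.

LEMMA 5 *There is a constant $\Theta\ge1$ such that the following holds with probability tending to one. Let $G$ be simple, with $0\le G\le1$, and uniformly within $\eta$ of a function with Lipschitz constant at most $1/\eta$. Then, for $n\in\{1,M\}$ and all $a'$,*

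$$P_{a'}\Big(\Theta-l\min_{a\le n}\hat P_aG\Big)_+\le\Theta+\kappa_n+\varepsilon .$$

**Proof:** Let $\Psi_\Theta(\lambda)=\int E\max\{-\Theta,-\min_{a\le n}Z_a(u)\}\,du$. By (A.7), this function is continuous on the compact space $[0,\infty]^n$. It decreases to $\Psi$ as $\Theta\to\infty$. Moreover $\Psi\le\kappa_n$ on this space, since replacing an infinite intensity by a finite one cannot decrease $\Psi$. By compactness we can fix $\Theta$ with $\Psi_\Theta\le\kappa_n+\varepsilon/4$ for both values of $n$.

First consider a deterministic function $G_0$ with values in $[0,1]$. Let $Y_B$ be the average over $B$ of $(\Theta-l\min_{a\le n}\hat P_aG_0)_+$. This is a convex function of the variables $G_0(y_s^a)$, and so is $\exp(\tau Y_B)$. Their expectations do not decrease if these variables are replaced by independent Bernoulli variables with the same means. By (A.2) and $lb^2\to0$, Lemma 4 applies with $\lambda^{(m)}=l\inf_BP_aG_0$. It gives $E\exp(\tau Y_B)\le C$. Passing to subsequences along which the intensities converge in $[0,\infty]^n$, we also get

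$$EY_B\le\Theta+\kappa_n+\varepsilon/2$$

for large $m$, uniformly in $B$, $G_0$, and the MDP.

Group the cells into boxes whose sides lie between $\varepsilon'$ and $3\varepsilon'$, for a small fixed $\varepsilon'$. The $Y_B$ are independent. Except with probability $C\exp(-cN)$, their average in every box is at most $\Theta+\kappa_n+3\varepsilon/4$. By Assumption 3, the boxwise supremum of any transition density has integral at most $1+3K\sqrt d\,\varepsilon'$. If $\varepsilon'$ is small enough, the asserted inequality follows for $G_0$, with $7\varepsilon/8$ in place of $\varepsilon$.

The functions with values in $[0,1]$ and Lipschitz constant at most $1/\eta$ have an $\eta$-net of size $\exp(C\eta^{-2d})$ [7]. Replace each element of the net by the cellwise constant function $f_0$ that agrees with it at the cell centers, and put $G_0=(f_0-3\eta)_+$. Since $\eta^{-2d}=o(N)$, the preceding bound holds for all these $G_0$ simultaneously, with probability tending to one.

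Every $G$ in the statement satisfies $0\le G-G_0\le6\eta$ for one of them, and $G-G_0$ is simple. By (A.4), $\hat P_aG\ge\hat P_aG_0-12\eta w$. The additional contribution is at most $12l\eta\,P_{a'}w\le Cl\eta\delta=o(1)$. ■

Let $\hat HJ=\max_a\hat P_aJ$. This is the operator $\hat\Lambda$ for $r=0$ and $\alpha=1$.

LEMMA 6 *With probability tending to one, $\|\hat P_af-P_af\|_\infty\le m^{-c}\|f\|_L$ for all $f$ and $a$. Moreover, for every $J$ there is a function $f$ with*

$$\|\hat\Lambda^{j+2}J-f\|_\infty\le m^{-c}(1+\|J\|_\infty),\qquad\|f\|_L\le C(1+\|J\|_\infty).$$

*The same holds with $\hat H$ in place of $\hat\Lambda$.*

**Proof:** Let $\nu=l^{-1/(d+2)}$. The unit ball of $\|\cdot\|_L$ has a $\nu$-net of size $\exp(C\nu^{-d})=\exp(Cl\nu^2)$. For an element $f$ of this net, $\hat P_af-P_af$ has mean $O(b)$. Hoeffding's inequality at the interpolation points of all cells, with a union bound, gives $\|\hat P_af-P_af\|_\infty\le C(b+\nu)$ on the net, and hence on the ball. The same argument bounds $\|\hat\Gamma_a0-\Gamma_a0\|_\infty$.

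Now let $J_1=\hat\Lambda J$ and $f_0=\Lambda J_1$, so that $\|f_0\|_L\le C(1+\|J\|_\infty)$. Since $J_1$ is simple, (A.5) gives $\|[\hat\Lambda J_1-f_0]\|_2\le m^{-c}(1+\|J\|_\infty)$. By (A.6), a bound of the same form holds for $\|\hat\Lambda^{j+2}J-\hat\Lambda^jf_0\|_\infty$. Applying the first part $j$ times bounds $\|\hat\Lambda^jf_0-\Lambda^jf_0\|_\infty$ in the same way. Take $f=\Lambda^jf_0$. The proof for $\hat H$ is identical. ■

Let $n\in\{1,M\}$ and $\Delta=T^+-T^->0$. We call a function $D$ *$n$-confined* to $[T^-,T^+]$ if $T^--\eta\Delta\le D\le T^++\eta\Delta$ and, for all $a$,

$$P_a(D-T^+)_+\le(\Theta+\kappa_M+2\varepsilon)\frac\Delta l,\qquad P_a(T^--D)_+\le(\Theta+\kappa_n+2\varepsilon)\frac\Delta l .$$

LEMMA 7 *Work on the events of Lemmata 2, 5, and 6. Let $D$ be simple and $n$-confined to $[T^-,T^+]$, and suppose that*

$$\|D-f\|_\infty\le\eta^2\Delta\quad\text{for some }f\text{ with }\|f\|_L\le\Delta/\eta. \tag{A.11}$$

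*If $\min_{a\le n}\hat P_aD\le D'\le\max_a\hat P_aD$, then $D'$ is $n$-confined to $[T_1^-,T_1^+]$, where*

$$T_1^-=T^--(\kappa_n+3\varepsilon)\Delta/l,\qquad T_1^+=T^++(\kappa_M+3\varepsilon)\Delta/l .$$

**Proof:** Write $D=T^+-\Delta G+e^+-e^-$, where $e^+=(D-T^+)_+$ and $e^-=(T^--D)_+$. By (A.11), Lemma 5 applies to $G$ and to $1-G$. The functions $e^\pm/(\eta\Delta)$ are simple with values in $[0,1]$. Using (A.4) with $\zeta=\varepsilon/(\Theta+\kappa_M+2)$, we get

$$\hat P_a(e^+-e^-)\le(\Theta+\kappa_M+3\varepsilon)\Delta/l+C\eta\Delta w,$$

where $\|w\|_1\le C\delta$. Consequently,

$$D'-T_1^+\le\frac\Delta l\Big(\Theta-l\min_a\hat P_aG\Big)+C\eta\Delta w .$$

In the same way,

$$T_1^--D'\le\frac\Delta l\Big(\Theta-l\min_{a\le n}\hat P_a(1-G)\Big)+C\eta\Delta w .$$

Lemma 5 and $\eta P_aw=o(1/l)$ give the two integral conditions for $D'$.

For the uniform condition, (A.11) and Lemma 6 give $\|\hat P_aD-P_aD\|_\infty\le(C\eta^2+m^{-c}/\eta)\Delta$. By confinement, $P_aD$ lies within $C\Delta/l$ of $[T^-,T^+]$. The sum of these errors is less than $\eta\Delta$. ■

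We now prove Theorem 3(ii). Let $\|J\|_\infty\le1$ and $D_t=\hat H^tJ$, and choose a constant $T\ge1$ that bounds $D_0,\dots,D_{j+2}$. We claim that for $t\ge j+2$, the function $D_t$ is $1$-confined to an interval that contains zero and has length

$$\Delta_t=2T\big(1+(\kappa_M+6\varepsilon)/l\big)^{t-j-2}.$$

This is clear for $t=j+2$. If it holds up to time $t$, then $\|D_{t-j-2}\|_\infty\le2\Delta_t$, so Lemma 6 gives (A.11) for $D_t$. Since $\hat HD_t\ge\hat P_1D_t$ and $\kappa_1=0$, Lemma 7 with $n=1$ gives the claim at time $t+1$. By positive homogeneity, for all $J$ and $t$,

$$\|\hat H^tJ\|_\infty\le C\big(1+(\kappa_M+6\varepsilon)/l\big)^t\|J\|_\infty .$$

Choose $\varepsilon$ with $\kappa_M+6\varepsilon<\kappa$. There is then a $t$, depending on $m$, such that $\alpha^t\|\hat H^tJ\|_\infty\le\frac12\|J\|_\infty$ for all $J$. For $0\le\omega\le1$, induction gives $\|(\omega\hat\Lambda)^tJ-(\omega\alpha)^t\hat H^tJ\|_\infty\le C^t$, because $\hat\Lambda-\alpha\hat H$ is uniformly bounded and $\hat H$ is Lipschitz. Hence

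$$\|(\omega\hat\Lambda)^tJ\|_\infty\le\tfrac12\|J\|_\infty+C^t .$$

With $\omega=1$, this shows that every sequence of iterates is bounded. It also bounds all solutions of $J=\omega\hat\Lambda J$ uniformly in $\omega$. The operator $\hat\Lambda$ acts continuously on the finite-dimensional vector of values $J(y_s^a)$, so Schaefer's fixed-point theorem provides a solution for $\omega=1$. If $M=1$, then $\hat\Lambda$ is affine and $\hat\Lambda^t$ is a contraction. ■

**Proof of Theorem 4:** (i) Choose $\lambda$ such that $\Psi=\Psi(\lambda)$ satisfies $\kappa/2<\Psi<\kappa$. In the examples of Theorem 2, make both regions of type A and use the reward $-|\chi(x)-\chi(y)|$. Then $r_1=r_2=0$ and $h=1$, and (A.9) gives

$$|v'-\alpha v-\Phi_1(1+\alpha v)+\Phi_2(1-\alpha v)|\le\theta\varrho,\qquad\varrho'\le C_3(1+|v|)/l+\theta\varrho .$$

Fix $v^*\ge2$ with $\Psi(1+v^*)<\kappa v^*$, where the left side is the product of $\Psi$ and $1+v^*$. Start from the indicator of region 1, for which $v=1$ and $\varrho=0$. We claim that the bounds

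$$\tfrac14\le v\le v^*+1,\qquad\varrho\le2C_3(2+v^*)/l$$

are preserved. The bound on $\varrho'$ is immediate. Under these bounds $|v'-v|\le C/l$. In addition,

$$l(v'-v)=(2\Psi-\kappa)v+o(1)>0\quad\text{if }\tfrac14\le v\le1,$$

and, because $\Phi_2\ge0$,

$$l(v'-v)\le(1+v)\Psi-\kappa v+o(1)<0\quad\text{if }v\ge v^*.$$

This proves the claim.

By (A.9), $|v_i'|\le\alpha|v_i|+C/l$, so $|v_i|\le C$ at all times. The restriction of $J_t$ to the two regions thus has an envelope that is bounded in $L^2$. Since $\hat\Lambda J_t$ depends only on this restriction, (A.6) with $J'=0$ gives $\|J_{t+j}\|_\infty\le C$.

Starting from the indicator of region 2, the same argument gives bounded iterates with $v\le-1/4$. The two sequences therefore remain at distance at least $1/4$.

(ii) Choose $\varepsilon$ with $2\kappa_M+6\varepsilon<\kappa$, so that $\rho=\alpha(1+(2\kappa_M+6\varepsilon)/l)<1$. By Theorem 3(ii), $V$ is finite. Let $t_0$ be so large that both sequences are bounded by $V$ from time $t_0-j-2$ on. Put $D_t=J_t-J_t'$. Then $D_{t_0}$ is $M$-confined to $[-2V,2V]$.

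Suppose that $t\ge t_0$ and that $D_t$ is $M$-confined to $[-T,T]$ with $T\ge\varepsilon_0V/2$. Lemma 6, applied to both sequences, gives (A.11). Apply Lemma 7 with $n=M$ and $D'=D_{t+1}/\alpha$. Since confinement is invariant under scaling, $D_{t+1}$ is $M$-confined to $[-\rho T,\rho T]$.

After a number of steps $t_1$ that does not depend on $t_0$, the level $T$ is below $\varepsilon_0V/2$. Then $\|D_{t_0+t_1}\|_\infty\le(1+2\eta)T\le\varepsilon_0V$. This holds for every large $t_0$, which proves the assertion. ■

## References

1. M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.
2. J. A. Boyan and A. W. Moore. Generalization in reinforcement learning: Safely approximating the value function. In *Advances in Neural Information Processing Systems 7*, pages 369–376, 1995.
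3. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.
4. D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105:589–608, 2000.
5. G. J. Gordon. Stable function approximation in dynamic programming. In *Twelfth International Conference on Machine Learning*, 1995.
6. Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.
7. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.
8. D. J. Lizotte. Convergent fitted value iteration with linear function approximation. In *Advances in Neural Information Processing Systems 24*, 2011.
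9. R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.
10. D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49:161–178, 2002.
11. J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
12. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.
13. S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proceedings of the 1993 Connectionist Models Summer School*, 1993.
14. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
15. J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.
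16. L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.
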